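# Tight Depth–Width Tradeoffs for Exact In-Context Gradient Descent with Linear Attention

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much width does a Transformer need to compress $k$ gradient-descent updates into $O(\log k)$ layers? In dimension $d$, Li et al. [2026] proved that linear attention computes the exact endpoint in depth $\Theta(\log k)$, using width $6d$ for a supplied quadratic and $8d+3$ for regression demonstrations. We extend their theorem to a tradeoff between depth and width. Our lower bounds concern isotropic networks, which treat all feature directions alike and include both of their constructions. For these networks we find a sharp threshold. Prediction from demonstrations takes $\lfloor\log_2k\rfloor+1$ layers at width $2d+1$, while every smaller width needs $\Omega_d(k)$ layers with any number of heads. Below the threshold, one head at width $d+c$ attains depth $O(\log k+k/c^2)$ for every step-size schedule. This is optimal for almost every schedule. It is also optimal for a constant step size when $c$ is at most a small multiple of $k^{1/3}$ and either the quadratic is supplied or the query is masked. Finally, without isotropy, width $d+O(1)$ already gives logarithmic depth in every fixed dimension.

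## 1 Introduction

A Transformer can fit a regression model to the examples in its prompt within one forward pass. A common explanation of this form of in-context learning (ICL) is that attention layers carry out gradient descent (GD). Two constructions realize the $k$-th GD iterate exactly. That of von Oswald et al. [2023] stores one example per token, at width $d+1$, and uses $k$ layers. That of Li et al. [2026] stores several $d\times d$ matrices, at width $8d+3$, and uses $O(\log k)$ layers. Li et al. also prove that $\log_3k$ layers are necessary at every width.

These results leave open whether the extra width is responsible for the exponential saving. *How does the depth of exact GD computation depend on the width?*

**Our result.** Both constructions are *isotropic*. A token consists of $d$-dimensional blocks and scalar channels, and the weights act between blocks by multiples of the identity. In this class we show that the number of blocks decides the depth. Two blocks give logarithmic depth. One block with $c$ scalar channels gives depth $\Theta(\log k+k/c^2)$, in the regimes of Corollary 8.

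Polynomial degree cannot explain this lower bound, because a single block can already triple the degree in each layer. The obstruction is that doing so overwrites the only copy of the covariance. Later layers see a polynomial image of the spectrum, in which distinct eigenvalues collide. Whatever distinguishes those eigenvalues has to pass through the scalar channels.

**Contributions.**

❶ **Linear depth lower bounds.** One-block networks need $\Omega(k)$ layers for any fixed number of channels, exponentially more than the degree bound requires. For demonstrations, the least isotropic width admitting logarithmic depth is exactly $2d+1$.

❷ **Matching constructions.** With one head and width $d+c$, we compute any schedule in depth $O(\log k+k/c^2)$. Thus width $(1+o(1))d$ gives logarithmic depth whenever $k\le d^2$.

❸ **Nearly minimal width for arbitrary weights.** For a supplied quadratic, width $d+18$ gives depth $O(\log k)$ uniformly in $d$, and width $d$ is necessary. A construction for demonstrations likewise separates arbitrary from isotropic weights exponentially in $k$.

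## 2 Background and Motivation

### 2.1 Background

**Logarithmic depth in ICL.** The closest work is Li et al. [2026], whose architecture and exactness criterion we adopt. Earlier, Fu et al. [2024] and Giannou et al. [2024] implemented the Newton–Schulz iteration [Schulz, 1933] in Transformers. Giannou et al. use width $4d+3$ and remark that their method takes more memory than GD. Our two-block construction for demonstrations is a compact form of that iteration.

**Narrow networks.** The GD$^{++}$ update of von Oswald et al. [2023] applies a cubic map to the features at width $d+1$. Vladymyrov et al. [2024] show that it approximates the least-squares solution in $O(\log\kappa+\log\log(1/\varepsilon))$ layers at condition number $\kappa$. They also report that diagonal weights perform comparably to full weights after training. Our one-block construction uses the same cubic map. Gatmiry et al. [2024] prove depth bounds of $\Omega(\sqrt\kappa)$ when the features are frozen and $\Omega(\log\kappa)$ otherwise. Our linear lower bounds allow the features to change.

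**Algebraic methods.** The upper tradeoff adapts the polynomial evaluation scheme of Paterson and Stockmeyer [1973] and a recurrence in the style of Clenshaw [1955]. Parameter counting for generic polynomials also appears in Paterson and Stockmeyer. For radix splitting of geometric sums, see Dimitrov and Coelho [2017] and Sao [2026]. Our constant-step lower bound cuts the computation as in the rank method of Nisan [1991]. It then uses a Wronskian count of the kind developed by Voloch [1985] and Brownawell and Masser [1986]. Treating linear relations among inverse branches as a monodromy module is an idea from the polynomial moment problem [Pakovich and Muzychuk, 2009].

### 2.2 The Gap and Our Motivation

**The gap.** The bound $L\ge\log_3k$ does not involve the width, and the matching constructions of Li et al. use six or eight blocks. For narrow networks, the depth was known only to lie between orders $\log k$ and $k$.

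**Our motivation.** Much of the theory of ICL works at width $d+1$. Locating the width at which compression becomes possible tells us which of those models the logarithmic characterization describes.

## 3 The GD Endpoint under a Width Budget

### 3.1 Tasks and Architecture

**Task family.** For positive step sizes $\eta_1,\dots,\eta_k$, set $w_0=0$ and $w_t=w_{t-1}-\eta_t(\Sigma w_{t-1}-g)$. Then

$$w_k=f(\Sigma)g,\qquad 1-\sigma f(\sigma)=\prod_{t=1}^k(1-\eta_t\sigma).\tag{1}$$

The step size is a constant $\eta>0$ unless a schedule is mentioned. We use both input formats of Li et al.

- With *matrix input*, the network must output $w_k$ for every positive-definite $\Sigma$ and every $g$.
- With *demonstrations* $(x_i,y_i)_{i=1}^N$ and a query $x_q$, it must output $x_q^\top w_k$ on every prompt. Here $\Sigma=\frac1N\sum_ix_ix_i^\top$ and $g=\frac1N\sum_iy_ix_i$.

**Network architecture.** The tokens are the columns of $Z\in\mathbb R^{m\times n}$, where $m$ is the width. A layer is

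$$Z\leftarrow Z+\sum_h(V_hZ)(Z^\top Q_hZ),\tag{2}$$

with $V_h=W_V$ and $Q_h=W_K^\top W_Q$. We call the two factors the *value* and the *score* of the head. The readout is any linear map of the output token, which for demonstrations is the query. Weights may depend on the dimensions and the step sizes.

Attention is unmasked, as in Li et al. We also treat *masked demonstrations*, in which the query's row of every score is set to zero, as in Vladymyrov et al. [2024]. All our constructions for demonstrations work under both conventions.

The output has degree at most $3^L$ in the inputs [Li et al., 2026, Lemma 2], and masking does not affect that proof. Every target above has degree at least $k$, so always

$$L\ge\log_3k.\tag{3}$$

### 3.2 Isotropic Networks

Split the token space as $(\mathbb R^{n_b}\otimes\mathbb R^d)\oplus\mathbb R^c$, into $n_b$ *blocks* and $c$ *channels*, so that $m=n_bd+c$. A network is **isotropic** if every $V_h$ and $Q_h$ has the form $(A\otimes I_d)\oplus B$ and its tokens are initialized as follows.

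- **Matrix input.** There are any number of groups of $d$ tokens $(\alpha\otimes e_j+\beta\otimes\Sigma e_j,\ g_j\theta)_{j\le d}$ and any number of single tokens $(\alpha\otimes g,\ p)$. One single token is the output.
- **Demonstrations.** The examples form a group $(\beta\otimes x_i,\ y_i\theta+p_i)_{i\le N}$, and the query is $(\alpha\otimes x_q,\ p)$. Any number of workspace groups $(\alpha\otimes e_j,0)_{j\le d}$ and single tokens $(0,p)$ may be added.

The constants $\alpha,\beta\in\mathbb R^{n_b}$ and $\theta,p\in\mathbb R^c$ are chosen separately for each group or single token. The positional vectors $p_i\in\mathbb R^c$ are arbitrary. The class contains the networks in Theorems 5 and 7 of Li et al., the GD construction of von Oswald et al. started at zero, and the four-parameter diagonal heads of Vladymyrov et al.

**Problem 1 (Depth at a prescribed width).** Determine $L^*(k,m)$, the least depth of an exact isotropic network of width at most $m$. Heads, tokens and weight magnitudes are unrestricted, and $L^*=\infty$ if no such network exists.

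## 4 The Width Threshold of Linear Attention

### 4.1 The One-Block Bottleneck

On suitable inputs, a one-block network reduces to a recurrence on $c+1$ polynomials. Its coefficients depend on the spectrum only through one evolving polynomial $\mu_\ell$. For demonstrations we also allow *skip matrices*: the residual term $Z$ in (2) may be replaced by $WZ$, with $W$ of the same form as the other weights.

**Lemma 2 (Normal form).** *Consider an exact isotropic network for any schedule, with $L$ layers, one block and $c$ channels. For demonstrations assume $N>c$. There are $\mu_\ell\in\mathbb R[\sigma]$ and $\mathbf a_\ell,\mathbf b_\ell\in\mathbb R[\sigma]^{c+1}$ with*

$$\mu_{\ell+1}=\mu_\ell(\psi_\ell+\gamma_\ell\mu_\ell)^2,\qquad \mathbf a_{\ell+1}=F_\ell(\mu_\ell)\mathbf a_\ell,\qquad \mathbf b_{\ell+1}=F_\ell(\mu_\ell)\mathbf b_\ell,$$

$$f=\mathbf h^\top\mathbf a_L\ \ \text{(matrix input)},\qquad f=\sum_{\ell<L}\mathbf a_\ell^\top H_\ell(\mu_\ell)\mathbf b_\ell\ \ \text{(demonstrations)}.$$

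*Here $\psi_\ell,\gamma_\ell,\mathbf h,\mathbf b_0$ are constant, $\mathbf a_0$ and the matrix polynomials $H_\ell$ have degree at most one, and $\mu_0$ and the matrix polynomials $F_\ell$ have degree at most two. Without skip matrices, $\psi_\ell=1$. For demonstrations, $\mu_0$ is affine with nonnegative coefficients. If the query is masked, only the last entry of $\mathbf b_\ell$ can be nonzero.*

Appendix A.1 proves this by expanding the Gram matrix of the tokens in $g$ and $x_q$.

### 4.2 Depth Required with One Block

**Theorem 3 (Constant-step lower bound).** *Under the hypotheses of Lemma 2, exact computation of $k$ steps with constant step size requires*

$$L\ \ge\ \frac{k}{900\,r^2}-4r,$$

*where $r=c+2$ for matrix input or masked demonstrations, and $r=(c+1)^2+1$ for unmasked demonstrations.*

*Proof sketch.* Put $u=1-\eta\sigma$ and cut the network when $D=\deg\mu_\ell$ first reaches $5r$. The normal form gives $u^k=\sum_{i\le r}A_i\,B_i(\mu_\ell)$ with $\deg A_i=O(LD)$. Since $D\ge5r$, some nonzero $C$ of degree $O(LD)$ makes $u^kC$ sum to zero over every fiber of $\mu_\ell$. A Wronskian argument shows that such a relation forces $k\le D\deg C+D^3$. Appendices A.2 and A.3 give the full proof. □

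**Theorem 4 (Generic-schedule lower bound).** *Let $k\ge2$. For Lebesgue-almost every schedule, every network as in Lemma 2 has $L\ge k/(13(c+1)^2)$, in all three input conventions.*

The proof counts the parameters of the normal form (Appendix A.4).

### 4.3 Exact Constructions and the Tradeoff

**Theorem 5 (One block).** *Let $b$ be a power of three with $b^2\le k$. Every schedule is computed exactly by a single-head isotropic network with*

$$m=d+9b,\qquad L\le12\log_3k+12k/b^2+2\qquad\text{(matrix input)},$$

$$m=d+3b+2,\qquad L\le6\log_3k+6k/b^2\qquad\text{(demonstrations)}.$$

*The demonstration network uses no workspace tokens. The same bounds hold with any polynomial of degree less than $k$ in place of $f$.*

*Proof sketch.* The channels first collect a basis of the polynomials of degree below $b$. Each subsequent step applies a free $b\times b$ matrix to this basis and so inserts $b^2$ coefficients of $f$. Repeated cubing then merges $b$ partial results in logarithmic depth. See Appendices B.1–B.3. □

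**Theorem 6 (Two blocks).** *For constant step size, isotropic networks with two heads are exact with*

$$m=2d+3,\qquad L=\lceil\log_2k\rceil+1\qquad\text{(matrix input)},$$

$$m=2d+1,\qquad L=\lfloor\log_2k\rfloor+1\qquad\text{(demonstrations, no workspace tokens)}.$$

*Proof sketch.* One block stays fixed while the other performs repeated squaring. In the same layers, the channels accumulate the factors selected by a binary expansion. See Appendix B.4. □

**Corollary 7 (Width threshold).** *Fix $N>d$ and let $k\to\infty$. For demonstrations, masked or not,*

$$L^*(k,m)=\Theta(\log k)\ \text{ if } m\ge2d+1,\qquad L^*(k,m)=\Omega(k)\ \text{ if } m\le2d.$$

*For matrix input, the same conclusions hold for $m\ge2d+3$ and $m\le2d-1$, respectively.*

*Proof.* The logarithmic cases follow from Theorem 6 and (3). A network without blocks ignores $\Sigma$. A demonstration network with two blocks and no channel ignores the labels. Every other network of the stated small widths has one block and $c\le d<N$, so Theorem 3 applies. □

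**Corollary 8 (Depth–width tradeoff).** *Let $k\ge2$ and $9\le c<d<N$. With absolute implied constants,*

$$L^*(k,d+c)=\Theta\!\left(\log k+\frac{k}{c^2}\right)$$

*in each of the following cases:*

1. *constant step size and $c+2\le k^{1/3}/20$, for matrix input or masked demonstrations;*
2. *almost every schedule, for all such $c$ and all three input conventions.*

*Proof.* Apply Theorem 5 with the largest admissible $b$ satisfying $9b\le c$. Either $b>c/27$ or $b^2>k/9$, which gives the upper bound. In case 1, Theorem 3 gives $L\ge k/(1800(c+2)^2)$. In case 2, use Theorem 4. In both cases, (3) supplies the logarithmic term. □

### 4.4 Beyond Isotropic Weights

The isotropy hypothesis cannot be removed from Corollary 7.

**Theorem 9 (Logarithmic depth at width $d+O(1)$).** *Allow arbitrary weights in (2), and take a constant step size.*

1. *For matrix input, width $d+18$, $d+1$ heads and depth $14\lceil\log_3k\rceil$ suffice. Every exact network has width at least $d$ and depth at least $\log_3k$.*
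2. *For demonstrations, width $d+O(1)$, one head and depth $O(d^4+d^2\log k)$ suffice. The implied constants are absolute.*

*Proof sketch.* For matrix input, $d$ extra heads cancel the residual connection, so the block can be replaced by its exact cube. For demonstrations, a constant number of spare tokens provide $O(d)$ memory cells. These suffice to reduce $f$ modulo a characteristic polynomial. See Appendix C. □

Table 1: **Scope of the results.** The step size is constant unless a schedule is named. Only the last two rows use non-isotropic weights.

| Input | Width | Heads | Depth | Reference |
|---|---|---|---|---|
| Matrix | $6d$ | 2 | $\le2\lfloor\log_2k\rfloor+1$ | Li et al., Theorem 5 |
| Demonstrations | $8d+3$ | 3 | $\le2\lfloor\log_2k\rfloor+3$ | Li et al., Theorem 7 |
| Matrix | $2d+3$ | 2 | $\lceil\log_2k\rceil+1$ | Theorem 6 |
| Demonstrations | $2d+1$ | 2 | $\lfloor\log_2k\rfloor+1$ | Theorem 6 |
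| Demonstrations | $\le2d$ | any | $\Omega_d(k)$ | Corollary 7 |
| Either, any schedule | $d+c$, $c\ge9$ | 1 | $O(\log k+k/c^2)$ | Theorem 5 |
| Cases of Corollary 8 | $d+c$ | any | $\Omega(\log k+k/c^2)$ | Theorems 3 and 4 |
| Matrix | $d+18$ | $d+1$ | $14\lceil\log_3k\rceil$ | Theorem 9 |
| Demonstrations | $d+O(1)$ | 1 | $O(d^4+d^2\log k)$ | Theorem 9 |

## Limitations and Scope

All results concern exact real arithmetic in attention-only linear networks. We make no claim about training or numerical stability, and we do not retain the weight bound $\max(1,\eta)$ of Li et al.

Three gaps remain for constant step size. The tradeoff is not determined for $c$ between orders $k^{1/3}$ and $\sqrt{k/\log k}$. For unmasked demonstrations, our lower bound scales as $k/c^4$, against the upper bound $k/c^2$. For matrix input, the widths $2d$, $2d+1$ and $2d+2$ are not classified.

## 5 Conclusion

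For isotropic linear attention, logarithmic depth is paid for with memory. A second block suffices for constant-step GD. With one block, $c$ scalar channels reduce the depth by a factor of order $c^2$, and in the regimes of Corollary 8 they can do no better. Weights that break the rotational symmetry avoid this cost, although the task itself is symmetric.

## A Normal Form and Lower Bounds

### A.1 Reduction to one eigenvalue

*Proof of Lemma 2.* Fix $\sigma>0$ and let $\epsilon,\delta$ be variables. For matrix input, take $\Sigma=\sigma I$ and $g=\epsilon e_1$. The first output coordinate must equal $\epsilon f(\sigma)$.

For demonstrations, $N>c$ provides a unit vector $t\in\mathbb R^N$ with $\sum_it_ip_i=0$. Take

$$x_i=\sqrt{N\sigma}\,t_ie_1,\qquad y_i=\epsilon\sqrt{N/\sigma}\,t_i,\qquad x_q=\delta e_1.$$

Then $\Sigma=\sigma e_1e_1^\top$ and $g=\epsilon e_1$, so the output must equal $\epsilon\delta f(\sigma)$.

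Every token now lies in $\mathbb Re_1\oplus\mathbb R^c$ or in its orthogonal complement. Isotropic weights preserve both subspaces, and scores between them vanish. We may therefore discard the tokens in the complement. Write the Gram matrix of the remaining keys, and the output token, as

$$G=\sum_{j\text{ a key}}z_jz_j^\top=\begin{pmatrix}\lambda&v^\top\\v&S\end{pmatrix},\qquad z_{\rm out}=\begin{pmatrix}x\\p\end{pmatrix},\qquad\lambda,x\in\mathbb R.$$

**Initial values.** For matrix input,

$$\lambda=\sum_{\rm groups}(\alpha+\beta\sigma)^2+\epsilon^2\sum_{\rm singles}\alpha^2,\qquad v=\epsilon\Big(\sum_{\rm groups}(\alpha+\beta\sigma)\theta+\sum_{\rm singles}\alpha p\Big),$$

and $x$ is a constant multiple of $\epsilon$. For demonstrations, with query constants $\alpha_q,p_q$,

$$\lambda=N\beta^2\sigma+\sum_{\rm workspace}\alpha^2+\alpha_q^2\delta^2,\qquad v=N\beta\epsilon\,\theta+\alpha_q\delta\,p_q,\qquad x=\alpha_q\delta.$$

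Masking removes the $\delta$ terms from $\lambda$ and $v$. In all cases $p$ is constant, and $S$ is a matrix independent of $\sigma$ plus a term in $\epsilon^2$. For demonstrations, the statements about $v$ and $S$ use $\sum_it_ip_i=0$.

**One layer.** Each token is multiplied by

$$M=W+\sum_hV_hGQ_h=\begin{pmatrix}\tau&(Pv)^\top\\P'v&T\end{pmatrix},\qquad\tau=\psi+\gamma\lambda.$$

Here $\psi,\gamma,P,P'$ are constant and $T$ is affine in $S$. Without skip matrices, $W=I$ and $\psi=1$. The updates $G^+=MGM^\top$ and $z_{\rm out}^+=Mz_{\rm out}$ read

$$\begin{aligned}
\lambda^+&=\tau^2\lambda+2\tau v^\top Pv+(Pv)^\top SPv,\\
v^+&=(\tau\lambda P'+\tau T+TSP)v+(v^\top Pv)P'v,\\
x^+&=\tau x+p^\top Pv,\\
S^+&=TST^\top+\lambda P'vv^\top P'^\top+P'vv^\top T^\top+Tvv^\top P'^\top,\\
p^+&=Tp+xP'v.
\end{aligned}$$

By induction, $(v,x)$ is odd and $(\lambda,S,p)$ is even under $(\epsilon,\delta)\mapsto(-\epsilon,-\delta)$. At $\epsilon=\delta=0$ the last two equations do not involve $\lambda$. Hence the constant terms of $S,p,T$ are independent of $\sigma$ in every layer.

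Let $\mu_\ell$ be the constant term of $\lambda$ after $\ell$ layers, and let $\epsilon\mathbf a_\ell+\delta\mathbf b_\ell$ be the linear term of $(v,x)$. The first three equations give the stated recurrences. For matrix input, the $\epsilon$ coefficient of the readout is $\mathbf h^\top\mathbf a_L$ for a constant $\mathbf h$.

For demonstrations, the $\epsilon\delta$ coefficient of $(S,p)$ is initially zero. By the last two equations, layer $\ell$ applies a constant linear map to this coefficient. It then adds a bilinear function of $(\mathbf a_\ell,\mathbf b_\ell)$ whose coefficients are affine in $\mu_\ell$. Unrolling and applying the readout gives the formula for $f$, since $x$ has no $\epsilon\delta$ term. With a masked query, $G$ never depends on $\delta$, so only the $x$ entry of $\mathbf b_\ell$ survives.

These identities hold for all $\sigma>0$ and therefore as polynomials. □

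### A.2 Sums over the fibers of a polynomial

Let $\mu\in\mathbb C[u]$ have degree $D$. Let $u_0(z),\dots,u_{D-1}(z)$ be the solutions of $\mu(u)=z$ on a small disc containing no critical value. For a polynomial $P$, define

$$\operatorname{Tr}P=\sum_jP(u_j(z)).$$

By symmetry this is a polynomial in $z$. Its degree is at most $(\deg P)/D$, because $u_j=O(|z|^{1/D})$.

Call $\mu$ *admissible* if $\mu=\phi\circ\nu$, where $\deg\phi$ is a power of three, $\deg\nu\in\{3,6\}$, and the order of vanishing of $\nu-\nu(0)$ at $0$ is not divisible by three.

**Lemma 10 (Trace lemma).** *Let $\mu$ be admissible of degree $D$. Let $P=u^kC$ with $C\ne0$ and $\deg P\equiv\pm2\pmod6$. If $\operatorname{Tr}P=0$, then $k\le D\deg C+D^3$.*

*Proof.* Analytic continuation permutes the branches $u_j$ through a transitive monodromy group. Fix a path to infinity, and number the branches so that along it $u_j\sim\omega^j\zeta$. Here $\omega=e^{2\pi i/D}$ and $\zeta$ is a constant multiple of $z^{1/D}$.

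Fix also a path to $z_*=\mu(0)$, and let $\mathcal B$ be the set of indices with $u_j\to0$ along it. These branches have order $1/|\mathcal B|$ at $z_*$, and the local monodromy at $z_*$ permutes them in one cycle. Put $\varphi_j=P(u_j)$.

**Step 1: $\sum_{j\in\mathcal B}\varphi_j\ne0$.** Let $E=\deg\phi$, and let $e$ be the order of $\nu-\nu(0)$ at $0$. Each of the $E$ branches of $\phi^{-1}$ equals $\nu(u_j)$ for exactly $\deg\nu$ indices $j$. If $\nu(u_i)=\nu(u_j)$, the asymptotics at infinity give $i\equiv j\pmod E$. These index sets are therefore the residue classes modulo $E$. If a class meets $\mathcal B$, its branch of $\phi^{-1}$ tends to $\nu(0)$, so the class contains exactly $e$ elements of $\mathcal B$.

The congruence on $\deg P$ makes $\xi=\omega^{\deg P}$ a root of unity of order exactly $3E$. At infinity, the coefficient of $\zeta^{\deg P}$ in $\sum_{j\in\mathcal B}\varphi_j$ is a nonzero multiple of

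$$\sum_{j\in\mathcal B}\xi^j=\sum_{i=0}^{E-1}\xi^i\sum_{j\in\mathcal B,\ j\equiv i\ (\mathrm{mod}\,E)}\xi^{j-i}.$$

Each nonempty inner sum consists of $e$ cube roots of unity, and it is nonzero because $3\nmid e$. Since $E$ is a power of three, $[\mathbb Q(\xi):\mathbb Q(\xi^E)]=E$. Thus $1,\xi,\dots,\xi^{E-1}$ are linearly independent over $\mathbb Q(\xi^E)$, and the total is nonzero.

**Step 2: a dimension gap.** Let $\mathcal V$ be the complex span of all the $\varphi_j$, and let $\rho=\dim\mathcal V$. Let $\rho_0$ be the dimension of the span of those with $j\in\mathcal B$. We claim that

$$\frac{\rho_0}{|\mathcal B|}\ge\frac{\rho+1}{D}.\tag{4}$$

The relation space $U=\{y\in\mathbb C^D:\sum_jy_j\varphi_j=0\}$ is invariant under monodromy. It contains $\mathbf 1$ because $\operatorname{Tr}P=0$. So $U'=U\cap\mathbf 1^\perp$ is invariant and has dimension $D-\rho-1$. Its orthogonal projector commutes with a transitive permutation group, and hence has constant diagonal $(D-\rho-1)/D$.

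Let $U_{\mathcal B}$ consist of the relations supported on $\mathcal B$. Its dimension is $|\mathcal B|-\rho_0$. If one of these relations had nonzero coordinate sum, averaging it over the local monodromy at $z_*$ would contradict Step 1. Therefore $U_{\mathcal B}\subseteq U'$.

The diagonal of the projector onto $U_{\mathcal B}$ vanishes outside $\mathcal B$, and on $\mathcal B$ it is bounded by the diagonal of the projector onto $U'$. Summing the diagonal gives

$$|\mathcal B|-\rho_0\le|\mathcal B|\,(D-\rho-1)/D,$$

which is (4).

**Step 3: the Wronskian.** Let $\mathcal W\ne0$ be the Wronskian, with respect to $z$, of a basis of $\mathcal V$. A change of basis multiplies it by a nonzero constant. The finite monodromy group multiplies it by roots of unity, so some power of $\mathcal W$ is a rational function. Consequently, the orders of $\mathcal W$ at all finite points add up to its growth exponent at infinity. We estimate these quantities from Puiseux expansions.

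*At infinity.* Every element of $\mathcal V$ has growth exponent at most $(k+\deg C)/D$. So the exponent of $\mathcal W$ is at most $\rho(k+\deg C)/D-\binom\rho2$.

*At $z_*$.* Choose a basis containing $\rho_0$ of the functions $\varphi_j$ with $j\in\mathcal B$. These have order at least $k/|\mathcal B|$, and the other basis elements have nonnegative order. Hence $\mathcal W$ has order at least $\rho_0k/|\mathcal B|-\binom\rho2$.

*At any other $z_0$.* Put $t(z_0)=D-|\mu^{-1}(z_0)|$. The local monodromy has $D-t(z_0)$ cycles. Its fixed space thus has codimension $t(z_0)$ in $\mathbb C^D$, and codimension at most $t(z_0)$ in the quotient $\mathcal V$. Fixed functions are bounded and single-valued near $z_0$, hence holomorphic. In a suitable basis, at most $t(z_0)$ columns of the Wronskian matrix are not holomorphic, and their entries have order at least $-(\rho-1)$. So $\mathcal W$ has order at least $-t(z_0)(\rho-1)$.

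The numbers $t(z_0)$ sum to at most $\deg\mu'=D-1$. Combining the three estimates gives

$$\frac{\rho_0k}{|\mathcal B|}-(D-1)(\rho-1)\le\frac{\rho(k+\deg C)}D.$$

By (4) and $\rho\le D$, this implies $k/D\le\deg C+D^2$. □

**Lemma 11 (Short decompositions of a power).** *Let $\mu$ be admissible of degree $D\ge5r$. Suppose $u^k=\sum_{i=1}^rA_i(u)B_i(\mu(u))$ for polynomials with $\deg A_i\le hD$, where $h\ge1$ is an integer. Then $k\le2hD^2+D^3$.*

*Proof.* Put $n=2hD$, which is a multiple of six. For $\deg C<n$, each $\operatorname{Tr}(CA_i)$ has degree less than $3h$. Requiring all $r$ of these traces to vanish imposes at most $3hr<n/3$ linear conditions on $C$.

The solution space has dimension above $2n/3$, so its nonzero elements have more than $2n/3$ distinct degrees. Exactly $n/3$ integers $j\in[0,n)$ satisfy $k+j\equiv\pm2\pmod6$. Some solution $C$ therefore has such a degree. For this solution,

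$$\operatorname{Tr}(u^kC)=\sum_iB_i(z)\operatorname{Tr}(CA_i)=0,$$

and Lemma 10 gives the claim. □

### A.3 Cutting the network

*Proof of Theorem 3.* Take the normal form and change variable to $u=1-\eta\sigma$, so that $1-\sigma f=u^k$. In each layer, the degree of $\mu_\ell$ is unchanged or tripled, unless $\mu_\ell$ becomes zero permanently.

Suppose first that $\deg\mu_\ell<5r$ for all $\ell\le L$. Counting degrees in Lemma 2 gives $k\le2+20Lr$, which implies the theorem.

Otherwise, let $\ell$ be the first index with $D=\deg\mu_\ell\ge5r$. Then $\ell\ge1$, $D<15r$, and all earlier degrees are at most $D/3$.

**Admissibility.** Let $\nu$ be the first $\mu_j$ of degree $3\deg\mu_0$, which is three or six. Then $\mu_\ell=\phi\circ\nu$ with $\deg\phi$ a power of three. Moreover, $\nu=q(s\mu_0)$ for a constant $s>0$ and a cubic $q(t)=t(\psi+\gamma t)^2$. The derivative

$$q'(t)=(\psi+\gamma t)(\psi+3\gamma t)$$

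has a double zero only if $\psi=0$, and then only at $t=0$. For matrix input, $\psi=1$. For demonstrations, $\mu_0$ is nonconstant with nonnegative coefficients in $\sigma$, so it is positive at $\sigma=1/\eta$. In both cases the order of $\nu-\nu(0)$ at $u=0$ is $1$, $2$ or $4$. Thus $\mu_\ell$ is admissible.

**Decomposition.** For $j\ge\ell$, the polynomial $\mu_j$ is a polynomial in $\mu_\ell$. Hence $\mathbf a_j$ and $\mathbf b_j$ arise from $\mathbf a_\ell$ and $\mathbf b_\ell$ through matrix polynomials in $\mu_\ell$. For suitable polynomial arrays $B$, the two formulas for $f$ become

$$u^k=1-\sigma\,\mathbf a_\ell^\top B(\mu_\ell),\qquad u^k=\Big(1-\sigma\sum_{j<\ell}\mathbf a_j^\top H_j(\mu_j)\mathbf b_j\Big)-\sigma\,\mathbf a_\ell^\top B(\mu_\ell)\mathbf b_\ell.$$

The first is a sum of $c+2$ terms $A_iB_i(\mu_\ell)$. The second has $(c+1)^2+1$ such terms, or $c+2$ if the query is masked.

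For $j\le\ell$ we have $\deg\mathbf a_j\le1+2jD/3$ and $\deg\mathbf b_j\le2jD/3$. Therefore $\deg A_i\le2+4LD/3\le2LD$. Lemma 11 with $h=2L$ gives

$$k\le4LD^2+D^3\le900Lr^2+3375r^3.$$

Rearranging proves the theorem. □

### A.4 Generic schedules

*Proof of Theorem 4.* By (3), $L\ge1$. In Lemma 2, the polynomial $f$ is determined by $\mu_0$, $\mathbf a_0$, one of $\mathbf h$ and $\mathbf b_0$, and the data $\psi_\ell,\gamma_\ell,F_\ell,H_\ell$ of each layer. The number of real parameters is at most

$$3+3(c+1)+L\big(2+5(c+1)^2\big)\le13L(c+1)^2.$$

The first $k$ coefficients of $f$ depend polynomially on these parameters. If $13L(c+1)^2<k$, they range over a null subset of $\mathbb R^k$.

By (1), the same coefficients are, up to sign, the elementary symmetric functions of $\eta_1,\dots,\eta_k$. That map is a local diffeomorphism wherever the step sizes are distinct, so preimages of null sets are null. A countable union over $(L,c)$ completes the proof. □

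## B Exact Isotropic Constructions

We write each head as (value)(score). With one block $X$ and channel rows $Y$, an isotropic head can have any score $qX^\top X+Y^\top QY$. Its value can write any multiple of $X$ into the block and any linear combinations of channel rows into the channels.

### B.1 A register program

A *register program* maintains a multiplier $\mu\in\mathbb R[\sigma]$ and a vector $v$ of polynomial registers. Initially $\mu=\sigma$ and $v=(1,0,\dots,0)$. For a fixed cubic $q$, its instructions are

$$\mathrm{Mul}(B):\ v\leftarrow v+\mu Bv,\qquad\qquad\mathrm{Cube}:\ \mu\leftarrow q(\mu),$$

where $B$ is any real matrix. Its result is a fixed linear combination of the registers.

**Lemma 12 (Polynomial evaluation).** *Let $b=3^s$ and $b^2\le k$. For any cubic $q$, every polynomial of degree at most $k$ is the result of a program with $3b$ registers and at most $3\log_3k+3k/b^2$ instructions.*

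*Proof.* Let $\mu_j$ be the multiplier after $j$ Cube instructions, so that $\deg\mu_j=3^j$. Let $t$ be least with $3^{s+t}>k$. Then $t>s$ and $3^{s+t}\le3k$. Divide the registers into three banks of size $b$.

**Building a basis.** Suppose that the first $3^j$ registers have degrees $0,\dots,3^j-1$ and that the multiplier is $\mu_j$. Two Mul instructions write their products with $\mu_j$ and $\mu_j^2$ into empty registers. Then apply Cube. After $s$ rounds, the first bank $v^0$ has degrees $0,\dots,b-1$, and $\mu=\mu_s$ has degree $b$.

**Inserting coefficients.** Put $T=3^{t-s}-1$. Starting from $h_{-1}=h_0=0$, run

$$h_{i+1}=h_{i-1}+\mu\,(h_i+B_iv^0),\qquad0\le i<T,$$

alternating between the other two banks. Each step is one Mul instruction. Define $\phi_{-1}=0$, $\phi_0=1$ and $\phi_{j+1}=\phi_{j-1}+\mu\phi_j$, so that $\phi_j$ has degree $j$ in $\mu$. Then

$$F:=h_T+B_Tv^0=B_Tv^0+\sum_{i<T}\mu\,\phi_{T-1-i}\,B_iv^0.$$

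The products of $1,\mu\phi_0,\dots,\mu\phi_{T-1}$ with the entries of $v^0$ realize every degree below $b(T+1)=3^t$. By choosing the matrices $B_i$, we can therefore make $F$ any vector of $b$ polynomials of degree below $3^t$. The entries of $F$ can be used as registers: we read them as linear combinations, and add to them by adding to the bank holding $h_T$.

**Merging.** Every polynomial of degree below $3^{s+t}$ has an expansion

$$\sum_{e\in\{0,1,2\}^s}F_e\prod_{j=0}^{s-1}\mu_{t+j}^{e_j},\qquad\deg F_e<3^t,$$

because the products have degrees $0,3^t,\dots,(b-1)3^t$. Choose $F$ accordingly, and apply Cube until the multiplier is $\mu_t$.

In round $j=0,\dots,s-1$, group the surviving entries into triples $(F_{(0)},F_{(1)},F_{(2)})$ differing only in the digit $e_j$. Two Mul instructions perform $F_{(1)}\mathrel{+}=\mu F_{(2)}$ and then $F_{(0)}\mathrel{+}=\mu F_{(1)}$ in all triples. Keep the entries $F_{(0)}$ and apply Cube. The last survivor is the target.

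The program has $s+t$ Cube instructions and $4s+T$ Mul instructions. Since $s+t\le\log_3k+1$, $4s\le2\log_3k$ and $T\le3k/b^2-1$, the bound follows. □

### B.2 Simulation on demonstrations

Let $X_0=[x_1,\dots,x_N,x_q]$ and let $y=(y_1,\dots,y_N,0)$ be a row vector. Let $\iota$ be the indicator row of the query. Put $\Pi=I-\iota^\top\iota$ and $K=\Pi X_0^\top X_0/N$. Since $X_0\Pi X_0^\top=N\Sigma$, every polynomial $f$ satisfies

$$y\,Kf(K)\,\iota^\top=x_q^\top f(\Sigma)g.\tag{5}$$

*Proof of Theorem 5 for demonstrations.* Take $q(t)=t(1+t)^2$, and initialize the block to $X=X_0/\sqrt N$. Give each register $v_i$ a channel $Y_i$. We maintain

$$S:=\Pi X^\top X=\mu(K),\qquad Y_i=y\,v_i(K).$$

Both instructions are single heads with score $S$. The head $Y\mathrel{+}=(BY)(S)$ performs $\mathrm{Mul}(B)$. The head $X\mathrel{+}=(X)(S)$ performs Cube, because $\Pi(I+S^\top)=(I+S)\Pi$ shows that the new value of $S$ is $(I+S)S(I+S)$.

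With a masked query, the score $X^\top X$ is turned into $S$ by the mask. Without masking, add the channel $\iota$ and a channel $\rho$, and use the score $S'=X^\top X-\iota^\top\rho$ in every layer. The head $\rho\mathrel{+}=(\iota)(S')$ replaces $\rho$ by $\iota X^\top X$, after which $S'=S$. Insert this layer before each instruction.

Run Lemma 12 on $\sigma f(\sigma)$ and read the result at the query. By (5), this is the required prediction. The network has $3b+2$ channels and at most two layers per instruction. □

### B.3 Simulation on matrix input

*Proof of Theorem 5 for matrix input.* Take $q(t)=t+t^3$. Use one group of $d$ tokens, and give each register one single token and three channels. With a bar separating the group from the single tokens, we maintain

$$X=[\,M\mid C\,],\qquad Y=[\,C^\top\mid0\,],\qquad J=[\,0\mid I\,],\qquad R=0.$$

Here $M=\mu(\Sigma)$ is symmetric and column $i$ of $C$ is $v_i(\Sigma)g$. The initial state is an isotropic encoding. Each row of the following table is one layer with one head.

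| Instruction | Update | Effect |
|---|---|---|
| $\mathrm{Mul}(B)$ | $R\mathrel{+}=(BJ)(X^\top X)$ | $R=[\,BC^\top M\mid BC^\top C\,]$ |
| | $R\mathrel{+}=(-R)(J^\top J)$ | $R=[\,BC^\top M\mid0\,]$ |
| | $X\mathrel{+}=(X)(Y^\top B^\top J)$ | $X=[\,M\mid C+MCB^\top\,]$ |
| | $Y\mathrel{+}=(J)(J^\top R)$, $R\mathrel{+}=(-J)(J^\top R)$ | $Y=[\,C^\top+BC^\top M\mid0\,]$, $R=0$ |
| Cube | $R\mathrel{+}=(J)(X^\top X)$ | $R=[\,C^\top M\mid C^\top C\,]$ |
| | $R\mathrel{+}=(-\tfrac12R)(J^\top J)$ | $R=[\,C^\top M\mid\tfrac12C^\top C\,]$ |
| | $X\mathrel{+}=(X)(X^\top X-J^\top R-R^\top J)$ | $X=[\,M+M^3\mid C\,]$ |
| | $R\mathrel{+}=(-J)(J^\top R)$ | $R=0$ |

The effects follow from $JX^\top=C^\top$, $XY^\top=MC$ and $JJ^\top=I$. In the third layer of Cube, the score equals $\operatorname{diag}(M^2,0)$.

The two layers $X\mathrel{+}=(X)(J^\top B^\top J)$ and $Y\mathrel{+}=(BJ)(J^\top Y)$ perform a further instruction $\mathrm{Lin}(B):v\leftarrow v+Bv$. Run Lemma 12 on $f$, and use one Lin to move the result into the first register. Its token is the output and holds $f(\Sigma)g$. The network has $9b$ channels, four layers per instruction, and two final layers. □

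### B.4 Two blocks

*Proof of Theorem 6.* For demonstrations, use the notation of Appendix B.2. The blocks are $X=X_0$ and $U=(\eta/N)X_0\Pi$, and the only channel is $y$. Write $k=\sum_jk_j2^j$ in binary. For $j=0,\dots,\lfloor\log_2k\rfloor$, layer $j$ has the two heads

$$U\mathrel{+}=(-2^{j-1}U)(X^\top U),\qquad y\mathrel{+}=(-k_j2^jy)(U^\top X).$$

Let $E_j=I-2^jU^\top X$ at the start of layer $j$. Then $E_0=I-\eta K$, and the first head gives

$$E_{j+1}=I-2^{j+1}U^\top X+2^{2j}(U^\top X)^2=E_j^2.$$

The second head multiplies $y$ by $E_j^{k_j}$. The final channel is therefore the initial $y$ times $(I-\eta K)^k=I-Kf(K)$. By (5), its query entry is $-x_q^\top w_k$. The query column of $U$ stays zero, so masking changes neither head.

For matrix input, put $A=I-\eta\Sigma$ and $s_t=\sum_{i<t}A^i$. On a group of $d$ tokens, initialize the blocks to $I$ and $P=A$, and two channels to $F=R=g^\top$. The output token is zero except for an indicator channel $\iota$. Write $k-1=\sum_jk_j'2^j$. Two heads, with scores $I^\top I$ and $I^\top P$, perform in layer $j$

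$$P\leftarrow P-P+P^2,\qquad F\leftarrow F+FP,\qquad R\leftarrow R+k_j'(F-R+RP).$$

They leave the output token unchanged. By induction, after $j$ layers,

$$P=A^{2^j},\qquad F=g^\top s_{2^j},\qquad R=g^\top s_{1+((k-1)\bmod2^j)}.$$

So $R=g^\top s_k$ after $\lceil\log_2k\rceil$ layers. A last head, whose value is the identity block and whose score is $R^\top\iota$, writes $s_kg=w_k/\eta$ into the output token. □

## C Constructions without Isotropy

### C.1 Matrix input

*Proof of Theorem 9, part 1.* Use the state of Appendix B.3 with six registers, hence $18$ channels. Start from $M=A=I-\eta\Sigma$.

Modify the third layer of Cube as follows. Add $J^\top J$ to its score, which becomes $\operatorname{diag}(M^2,I)$. For each row $X_i$ of the block, add the head $X_i\mathrel{+}=(-J_1)(J_1^\top X_i)$, where $J_1$ is the first row of $J$. These $d$ heads cancel the residual $X$, so the layer produces $X=[\,M^3\mid C\,]$. After $j$ rounds the multiplier is $\mu=u^{3^j}$, where $u=1-\eta\sigma$.

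Write $s_t=\sum_{i<t}u^i$ and $k-1=\sum_je_j3^j$ with $e_j\in\{0,1,2\}$. Initialize two registers $F,F'$ to $1$ and the other four to zero. In round $j$, two Mul instructions place $\mu F,\mu F',\mu^2F,\mu^2F'$ in the four spare registers. One Lin instruction clears these registers and sets

$$F\leftarrow(1+\mu+\mu^2)F,\qquad F'\leftarrow\sum_{i<e_j}\mu^iF+\mu^{e_j}F'.$$

Then apply Cube. After $j$ rounds, $F=s_{3^j}$ and $F'=s_{1+((k-1)\bmod3^j)}$. Each round takes $14$ layers. After $\lceil\log_3k\rceil$ rounds, the token of $F'$ holds $w_k/\eta$.

The depth lower bound is (3). For the width, take $\Sigma=I/\eta$. Then $w_k=\eta g$ ranges over $\mathbb R^d$, so a linear readout from one token needs $m\ge d$. □

### C.2 Demonstrations

*Proof of Theorem 9, part 2.* Store the inputs in $d$ feature coordinates and one label channel. Add a constant number of memory tokens. Give each of them, and the query, its own indicator channel $\iota_j$. Add three scratch channels and an output channel. The *cells* are the feature coordinates of the memory tokens and the scratch coordinates of the first memory token. All cells start at zero.

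**Simulating arithmetic.** Let $G$ be the Gram matrix of the keys. The head with $V=\theta e_ae_b^\top$ and $Q=e_{b'}e_{\iota_j}^\top$ adds $\theta G_{bb'}$ to coordinate $a$ of token $j$ and changes nothing else. One layer can therefore add any multiple of any entry of $G$ to any cell. The entries of $G$ include:

- the constant $1=G_{\iota_1\iota_1}$;
- the content $G_{a\iota_j}$ of each cell, which allows copying and clearing;
- the product of any two scratch cells;
- the numbers $Ng_a$, as cross entries between the features and the label.

For feature coordinates $a,b$, we also have

$$N\Sigma_{ab}=G_{ab}-\sum_jG_{a\iota_j}G_{b\iota_j},$$

where $j$ runs over the memory tokens and the query. This holds with or without masking. It can be evaluated in the three scratch cells without changing any entry on its right side. Hence a division-free arithmetic program with $O(d)$ cells and read access to $(\Sigma,g)$ runs with $O(1)$ single-head layers per operation.

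**The program.** We combine Le Verrier's method with modular powering [Fiduccia, 1985]. Put $A=I-\eta\Sigma$.

1. Compute $\operatorname{tr}A^j$ for $j\le d$ by repeatedly applying $A$ to each basis vector in turn. This takes $O(d^4)$ operations.
2. Recover the monic characteristic polynomial $\chi$ of $A$ from Newton's identities, which divide only by fixed integers.
3. With $s_n=\sum_{i<n}t^i$, compute $(t^k,s_k)$ modulo $\chi$. Follow the binary digits of $k$, using $(t^n,s_n)\mapsto(t^{2n},s_n+t^ns_n)$ and $(t^n,s_n)\mapsto(t^{n+1},s_n+t^n)$. This takes $O(d^2\log k)$ operations.
4. Evaluate $\eta\,(s_k\bmod\chi)(A)\,g$ by Horner's rule in $O(d^3)$ operations. By the Cayley–Hamilton theorem, it equals $w_k$.

Each step uses $O(d)$ cells. Leave $w_k$ in the feature coordinates of the first memory token. With $X$ denoting the feature rows, the final head $(\iota_1)(X^\top X)$ writes $w_k^\top x_q$ into the output channel of the query. □
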